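# Error estimates uniform in the Tikhonov parameter for the finite-element approximation of state-constrained elliptic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear finite elements on quasi-uniform meshes for two linear-quadratic Neumann control problems with pointwise state constraints, in two and three dimensions. We bound the $L^2$-error of the state plus $\sqrt\alpha$ times the $L^2$-error of the control, with constants independent of the Tikhonov parameter $\alpha$. With additional control constraints, piecewise constant controls and a Slater point, the error is of order $h^{1-\varepsilon}$ for all $\alpha\in[0,1]$ on $C^{1,1}$-domains, and of order $h|\log h|$ on smooth domains. Here the state bounds need only be continuous. If they belong to $W^{2,\infty}$ and have zero normal derivative, the order is $h|\log h|^{1/2}$. Without control constraints, we obtain the latter order for all $\alpha\in(0,1]$, for such a bound, a desired state in $H^1$ and a $C^{2,1}$-domain.

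**Keywords:** optimal control, elliptic equations, state constraints, finite elements, parameter-uniform error estimates.

## 1. Introduction

This paper concerns the discretization error of elliptic control problems with pointwise state constraints, and its dependence on the Tikhonov parameter $\alpha$. On a domain $\Omega\subset\mathbb R^N$, $N=2,3$, with boundary $\Gamma$, we consider

$$
\text{(P)}\quad\begin{cases}\text{minimize}&\frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\alpha2\|u\|^2_{L^2(\Omega)}\\ \text{subject to}&-\Delta y+y=u\ \text{ in }\Omega,\quad \partial_ny=0\ \text{ on }\Gamma,\\ &y\le y_b\ \text{ in }\Omega,\end{cases}
$$

and the problem (Q) with the same objective and state equation, but with the constraints

$$
y_a\le y\le y_b,\qquad u_a\le u\le u_b\qquad\text{in }\Omega .
$$

Meyer (2008) analyzed both problems with piecewise linear states, using piecewise linear controls for (P) and piecewise constant controls for (Q). For fixed $\alpha>0$ he proved the order $h^{2-N/2-\varepsilon}$. For (P), see also Deckelnick and Hinze (2007).

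These orders have since been improved. For piecewise constant controls, Deckelnick and Hinze (2008) obtained $h|\log h|$ in two dimensions and $h^{1/2}$ in three, and Rösch and Steinig (2012) reached orders between $3/4$ and $1-\varepsilon$ in three dimensions. For bounded controls that are not discretized, the order $h|\log h|$ is found in Hinze et al. (2009), and a planar estimate without logarithm is stated in the preprint of Vierling (2010). For pure state constraints with smooth bounds, Casas, Mateos and Vexler (2014) proved $h|\log h|$ in both dimensions. The estimates of Brenner, Gedicke and Sung (2020) and Brenner, Oh and Sung (2020) are of order $h|\log h|^{1/2}$, apart from corner effects.

In all of these results $\alpha$ is fixed. The constants typically contain norms of the optimal control that blow up as $\alpha\to0$, while computations often use very small values, such as $\alpha=10^{-6}$ in Meyer (2008). The estimates for small or vanishing $\alpha$ that we know of concern other settings. Examples are problems without state constraints (Deckelnick and Hinze, 2012; Jork, 2023), and energy regularization with a parameter tied to the mesh size (Gangl, Löscher and Steinbach, 2023).

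Our aim is a bound for

$$
E:=\big(\|\bar y-\bar y_h\|_{L^2(\Omega)}^2+\alpha\|\bar u-\bar u_h\|_{L^2(\Omega)}^2\big)^{1/2}\tag{1}
$$

whose constant and range of mesh sizes do not depend on $\alpha$. We keep the discretizations of Meyer (2008), on quasi-uniform meshes, and assume nothing about the active sets. For $N=2$ and $N=3$ we prove the following.

| Problem | Range of $\alpha$ | Data | $\Gamma$ | Order of $E$ |
|---|---|---|---|---|
| (Q) | $[0,1]$ | Slater point, continuous bounds | $C^{1,1}$ | $h^{1-\varepsilon}$ |
| (Q) | $[0,1]$ | Slater point, continuous bounds | $C^\infty$ | $h\lvert\log h\rvert$ |
| (Q) | $[0,1]$ | Slater point, regular bounds | $C^{1,1}$ | $h\lvert\log h\rvert^{1/2}$ |
| (P) | $(0,1]$ | $y_d\in H^1(\Omega)$, regular bound | $C^{2,1}$ | $h\lvert\log h\rvert^{1/2}$ |

A state bound is called *regular* if it lies in $W^{2,\infty}(\Omega)$ and has zero normal derivative, as every constant does. All four results also hold on rectangular boxes. The first one needs only the hypotheses of Theorem 5 in Meyer (2008). It doubles the three-dimensional order of that theorem and includes the case $\alpha=0$.

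The two problems present different obstacles. In (Q), the control has no smoothness that we could use uniformly in $\alpha$. Its cell averages then reproduce the state only up to $O(h)$, and the usual argument yields $E=O(h^{1/2})$. We show by duality that some other piecewise constant control reproduces the state up to $O(h^2)$ in the maximum norm, respects the control bounds and has no larger $L^2$-norm.

In (P), the control does not even stay bounded. We construct a Ritz projection that is localized to the length $\alpha^{1/4}$ and dominate its error by a function with small $H^1$-norm. This majorant is then shown to be small where the desired state violates the constraint.

Sections 2 and 3 contain the assumptions and the results quoted from the literature. Section 4 provides pointwise finite element estimates. Problem (P) is treated in Section 5 and problem (Q) in Section 6. Consequences and the question of optimality are taken up in Section 7.

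## 2. Notation and assumptions

**Assumption 1.** *The set $\Omega\subset\mathbb R^N$, $N=2,3$, is a bounded $C^{1,1}$-domain or a rectangular box. We have $y_d\in L^2(\Omega)$, $y_a,y_b\in C(\bar\Omega)$, and real numbers $u_a\le u_b$. In (P) we take $0<\alpha\le1$, and in (Q) we take $0\le\alpha\le1$.*

Let $A=-\Delta+1$, with domain $W=\{v\in H^2(\Omega):\partial_nv=0\}$, and let $S=A^{-1}$. The associated bilinear form is $a(v,w)=(\nabla v,\nabla w)+(v,w)$, where $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)$.

Given a triangulation $\mathcal T_h$, we write $V_h$ for the continuous piecewise affine functions and $U_h$ for the piecewise constant ones.

**Assumption 2.** *The elements of $\mathcal T_h$ cover $\bar\Omega$ exactly and may be curved at $\Gamma$. Each has diameter at most $h$ and contains a ball of radius $h/c$. The nodal interpolation $I_h:C(\bar\Omega)\to V_h$ satisfies*

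$$
h^{N/2}\|v-I_hv\|_{L^\infty(T)}+h\|v-I_hv\|_{H^1(T)}\le ch^2\|D^2v\|_{L^2(T)}\tag{2}
$$

*whenever $T\in\mathcal T_h$ and $v|_T\in H^2(T)$.*

For straight simplices, (2) follows from the other conditions. For curved elements it is the usual interpolation property.

Let $R_h:H^1(\Omega)\to V_h$ be the $a$-orthogonal projection and $S_h=R_hS$. The reduced objectives are

$$
f(u)=\tfrac12\|Su-y_d\|^2+\tfrac\alpha2\|u\|^2,\qquad f_h(u)=\tfrac12\|S_hu-y_d\|^2+\tfrac\alpha2\|u\|^2 .
$$

With $U=\{u\in L^2(\Omega):u_a\le u\le u_b\}$, the discrete problems are

$$
\begin{aligned}
(\mathrm P_h)&\qquad\min f_h(u)\quad\text{subject to}\quad u\in V_h,\quad S_hu\le y_b\ \text{ in }\bar\Omega,\\
(\mathrm Q_h)&\qquad\min f_h(u)\quad\text{subject to}\quad u\in U_h\cap U,\quad y_a\le S_hu\le y_b\ \text{ in }\bar\Omega .
\end{aligned}
$$

**Notation.** Solutions of the continuous and discrete problems are denoted by $\bar u$ and $\bar u_h$, with states $\bar y=S\bar u$ and $\bar y_h=S_h\bar u_h$. The norms of $L^2(\Omega)$, $L^2(G)$ and $L^q(\Omega)$ are $\|\cdot\|$, $\|\cdot\|_G$ and $\|\cdot\|_q$. We set

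$$
g_\pm=\max\{\pm g,0\},\qquad\Omega_d(x)=\Omega\cap B_d(x),\qquad\mathcal D=\{h,2h,4h,\dots\}.
$$

For $x\in\bar\Omega$, the measure of $\Omega_d(x)$ is comparable to $\min\{d,1\}^N$. We always assume $h\le h_0$ with a sufficiently small $h_0$. Neither $h_0$ nor the generic constants $c,C$ depend on $h$ or $\alpha$.

## 3. Known results

**Theorem 1.**

(i) *For $1<q<\infty$ we have $\|Su\|_{W^{2,q}(\Omega)}\le C_q\|u\|_q$.*

(ii) *For $z\in W$, $x\in\bar\Omega$ and $r>0$,*

$$
\|D^2z\|_{\Omega_r(x)}\le c\big(\|Az\|_{\Omega_{2r}(x)}+r^{-2}\|z\|_{\Omega_{2r}(x)}\big).\tag{3}
$$

(iii) *If $\Gamma$ is of class $C^{2,1}$ or $\Omega$ is a box, then $\|Su\|_{H^3(\Omega)}\le c\|u\|_{H^1(\Omega)}$.*

(iv) *If $\Gamma$ is of class $C^\infty$ or $\Omega$ is a box, then $C_q\le cq$ for $q\ge2$.*

Parts (i) and (iii) are in Chapter 2 of Grisvard (1985). Part (ii) follows by applying the $H^2$-estimate with inhomogeneous Neumann data to $z$ times a cut-off function, and then Caccioppoli's inequality. Part (iv) follows by interpolation from the BMO estimates of Chang, Dafni and Stein (1999). On a box, even reflection reduces all four statements to the periodic case.

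Let $H_t=e^{t\Delta}$ be the Neumann heat semigroup. The following bounds hold on every bounded Lipschitz domain, see Gyrya and Saloff-Coste (2011).

**Theorem 2.** *The kernel $\kappa_t$ of $H_t$ is symmetric, has integral one in each variable, and satisfies*

$$
c^{-1}e^{-c|x-z|^2/t}\le\min\{t,1\}^{N/2}\,\kappa_t(x,z)\le c\,e^{-|x-z|^2/(ct)}.\tag{4}
$$

Thus $H_t$ preserves order and integrals, and is a contraction in every $L^q(\Omega)$. It follows that

$$
\|v-H_tv\|_q\le t\|\Delta v\|_q\qquad(v\in W,\ 1\le q\le\infty).\tag{5}
$$

For $v,w\in H^1(\Omega)$, the spectral theorem gives

$$
\|v-H_tv\|+t\|\Delta H_tv\|\le2\sqrt t\,\|\nabla v\|,\qquad|(w,v-H_tv)|\le t\|\nabla v\|\|\nabla w\|.\tag{6}
$$

We also recall the inverse estimates

$$
h\|\nabla v_h\|_T+h^{N/2}\|v_h\|_{L^\infty(T)}\le c\|v_h\|_T\qquad(v_h\in V_h),\tag{7}
$$

and the standard error bounds

$$
\|v-R_hv\|\le ch\|v\|_{H^1(\Omega)},\qquad\|(S-S_h)u\|+h\|(S-S_h)u\|_{H^1(\Omega)}\le ch^2\|u\|.\tag{8}
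$$

Finally, let $d\ge h$ and let $\chi$ be smooth with $|D^j\chi|\le cd^{-j}$ for $j=0,1,2$. Then (2) and (7) imply

$$
\|\chi v_h-I_h(\chi v_h)\|_{H^1(T)}\le c\,\frac hd\big(\|\nabla v_h\|_T+d^{-1}\|v_h\|_T\big)\le\frac cd\|v_h\|_T .\tag{9}
$$

They also show that $v_h\mapsto I_h(\chi v_h)$ is uniformly bounded in $L^2(T)$ and in $L^\infty(T)$.

## 4. Auxiliary results

The first lemma is a pointwise estimate for $R_h$ in terms of means over concentric balls. Its proof follows the classical combination of local energy estimates and dyadic duality (Nitsche and Schatz, 1974; Schatz, 1998). We include it because we need this particular form.

**Lemma 1.** *For $v\in H^1(\Omega)$, $T\in\mathcal T_h$ and $x\in T$,*

$$
\|R_hv\|_{L^\infty(T)}\le c\sum_{d\in\mathcal D}P_d,\qquad P_d:=d^{-N/2}\big(\|v\|_{\Omega_d(x)}+h\|\nabla v\|_{\Omega_d(x)}\big).
$$

*Proof.* Put $w=R_hv$, $e=v-w$ and $\Omega_d=\Omega_d(x)$. Let $e_d$ be the mean of $e$ over $\Omega_d$, and set

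$$
G_d=d^{-N/2}\|e\|_{H^1(\Omega_d)},\qquad O_d=d^{-N/2}\|e-e_d\|_{\Omega_d}.
$$

Let $K$ be a power of two, to be fixed below. The sums of $G_d$, $O_d$, $P_d$ over all $d\in\mathcal D$ with $d\ge Kh$ are finite, and we call them $G$, $O$, $P$.

*Step 1: duality.* Let $\varphi=(e-e_d)1_{\Omega_d}$ and $z=S\varphi$. By Theorem 1(i), $S$ maps $L^s(\Omega)$ into $C^{0,1/2}(\bar\Omega)$ for $s=2N/3$. Since $\varphi$ has mean zero,

$$
|(z,\phi)|=|(\varphi,S\phi-(S\phi)(x))|\le cd^{1/2}\|\varphi\|_1\|\phi\|_s .
$$

Hence $\|z\|_{s'}\le cd^{1/2}\|\varphi\|_1$, where $s'=4$ for $N=2$ and $s'=2$ for $N=3$.

For $r\ge4d$, cover $\Omega_{4r}\setminus\Omega_r$ by a bounded number of balls of radius $r/4$ centered in this set. Then (3) and Hölder's inequality give

$$
\|D^2z\|_{\Omega_{4r}\setminus\Omega_r}\le cr^{-2}\|z\|_{\Omega_{8r}}\le cr^{-N/2}(d/r)^{1/2}d^{N/2}\|\varphi\|.
$$

By Galerkin orthogonality,

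$$
\|\varphi\|^2=a(e,z-I_hz)\le ch\sum_{T'\in\mathcal T_h}\|e\|_{H^1(T')}\|D^2z\|_{T'} .
$$

For the elements at distance less than $4d$ from $x$ we use $\|D^2z\|\le c\|\varphi\|$. The others are grouped by distances in $[r,2r)$, $r=4d,8d,\dots$. This yields $O_d\le ch\sum_{k\ge0}2^{-k/2}G_{2^kd}$, and therefore

$$
O\le chG.\tag{10}
$$

*Step 2: means.* We have $(e,1)=a(e,1)=0$, so $e_d=0$ for $d>\operatorname{diam}\Omega$. For smaller $d$ we have $|e_d-e_{2d}|\le cO_{2d}$. Summing these differences gives

$$
d^{-N/2}\|e\|_{\Omega_d}\le cO\qquad(d\in\mathcal D,\ d\ge Kh).\tag{11}
$$

*Step 3: local energy.* Let $Kh\le d\le\operatorname{diam}\Omega$. Take a cut-off function $\chi\ge0$ as in (9) that equals one on $B_d(x)$ and vanishes outside $B_{2d}(x)$. Put $\tilde w=w+e_{4d}=v-(e-e_{4d})$ and $\phi=I_h(\chi\tilde w)$. From $a(e,\phi)=0$ we obtain

$$
(\chi\nabla w,\nabla w)=(\nabla v,\nabla\phi)+(e,\phi)+(\nabla w,\nabla(\chi\tilde w-\phi))-(\tilde w\nabla w,\nabla\chi).
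$$

Set $Z=h^{-1}P_{4d}$, $X=G_{4d}+Z$ and $Y=d^{-1}O_{4d}+Z$. Up to a factor $cd^{N/2}$, the $L^2(\Omega_{4d})$-norm of $\nabla v$ is bounded by $Z$, those of $e$ and $\nabla w$ by $X$, and those of $\tilde w$ and $\phi$ by $dY$. By (9), the corresponding bounds for $\nabla(\chi\tilde w-\phi)$ and $\nabla\phi$ are $K^{-1}(X+Y)$ and $X+Y$. Thus

$$
d^{-N}\|\nabla w\|^2_{\Omega_d}\le c(XY+K^{-1}X^2)\le c(K^{-1}X^2+KY^2).
$$

As $d\ge Kh$, it follows that

$$
d^{-N/2}\|\nabla e\|_{\Omega_d}\le cK^{-1/2}(G_{4d}+h^{-1}O_{4d})+cK^{1/2}h^{-1}P_{4d}.\tag{12}
$$

*Step 4: summation.* For $d>\operatorname{diam}\Omega$, the inequality $\|e\|_{H^1(\Omega)}\le\|v\|_{H^1(\Omega)}$ gives $G_d\le h^{-1}P_d$. There are at most $c|\log h|$ other values of $d$. So (10)–(12) imply

$$
G\le c\big(K^{-1/2}+h|\log h|\big)G+cK^{1/2}h^{-1}P,
$$

with $c$ independent of $K$. Fixing $K$ large and $h_0$ small, we get $O\le chG\le cP$. The claim follows from (7) and from (11) with $d=Kh$. ∎

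**Corollary 1.** *For $y\in H^2(\Omega)$ and $x\in\bar\Omega$,*

$$
|(y-R_hy)(x)|\le ch^2\sum_{d\in\mathcal D}d^{-N/2}\|D^2y\|_{\Omega_d(x)}.\tag{13}
$$

*For $2\le q<\infty$, with $c$ independent of $q$,*

$$
\|(S-S_h)u\|_\infty\le cC_q\,h^{2-N/q}|\log h|\,\|u\|_\infty .\tag{14}
$$

*Proof.* For (13), apply Lemma 1 to $y-I_hy$ and use (2). Hölder's inequality and Theorem 1(i) then give (14). ∎

The sum in (13) runs over all length scales. It can be cut off at a prescribed length $\ell$, at the price of a small residual. The construction uses truncated local correctors, an idea familiar from multiscale methods (Målqvist and Peterseim, 2014).

**Lemma 2.** *Let $h\le\ell\le1$ and $y\in H^2(\Omega)$. There is a function $\rho$ with $y-\rho\in V_h$ such that*

$$
|a(\rho,v_h)|\le c\,\frac h\ell\,\|D^2y\|\,\|v_h\|\qquad\text{for all }v_h\in V_h,\tag{15}
$$

$$
|\rho(x)|\le ch^2\sum_{d\in\mathcal D,\ d\le\ell}d^{-N/2}\|D^2y\|_{\Omega_{20d}(x)}\qquad\text{for all }x\in\bar\Omega.\tag{16}
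$$

*Proof.* Let $\{\chi_i\}_{i\in\mathbb Z^N}$ be a partition of unity with $\operatorname{supp}\chi_i\subset B_{2\ell}(\ell i)$. Let $\tilde\chi_i$ equal one on $B_{3\ell}(\ell i)$ and vanish outside $B_{4\ell}(\ell i)$. All these functions are chosen as in (9) with $d=\ell$. The sets $\Omega^i=\Omega\cap B_{5\ell}(\ell i)$ have bounded overlap. Define

$$
\rho_0=y-I_hy,\qquad z_i=R_h(\chi_i\rho_0),\qquad\rho=\rho_0-\sum_iI_h(\tilde\chi_iz_i).
$$

By (2), we have

$$
\|\chi_i\rho_0\|_T+h\|\nabla(\chi_i\rho_0)\|_T\le ch^2\|D^2y\|_T ,
$$

and the left-hand side vanishes unless $T\subset B_{3\ell}(\ell i)$. With (8), this gives $\|z_i\|\le ch^2\|D^2y\|_{\Omega^i}$.

Since $I_h(\tilde\chi_iv_h)=v_h$ on every element that meets $\operatorname{supp}\chi_i$,

$$
a(\rho,v_h)=\sum_i\big[a(z_i,I_h(\tilde\chi_iv_h))-a(I_h(\tilde\chi_iz_i),v_h)\big].
$$

If $I_h$ is omitted, the bracket equals $\int_\Omega(v_h\nabla z_i-z_i\nabla v_h)\cdot\nabla\tilde\chi_i\,dx$. By (7), this is at most $c(h\ell)^{-1}\|z_i\|\|v_h\|_{\Omega^i}$ in modulus. By (7) and (9), the two interpolation errors obey the same bound. Summation over $i$ proves (15).

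Now let $x\in T$. Only boundedly many $i$ contribute to $\rho$ on $T$, and for these $\Omega^i\subset\Omega_{10\ell}(x)$. Lemma 1 shows that

$$
\|z_i\|_{L^\infty(T)}\le ch^2\sum_{d\in\mathcal D}d^{-N/2}\|D^2y\|_{\Omega_{2d}(x)\cap\Omega^i}.
$$

The terms with $d>\ell$ add up to at most $c\ell^{-N/2}\|D^2y\|_{\Omega_{10\ell}(x)}$, which is controlled by the last term in (16). Together with (2) for $\rho_0$, this proves (16). ∎

We shall need a smooth version of the means in (16). With $\omega(\xi)=\exp(-\sqrt{1+|\xi|^2})$, put

$$
k_d(x,z)=\frac{\omega((x-z)/d)}{\int_\Omega\omega((x-z')/d)\,dz'},\qquad M_dF(x)=\Big(\int_\Omega k_d(x,z)F(z)^2\,dz\Big)^{1/2}.
$$

If $d$ stays below a fixed number $\lambda_0$ and $x\in\bar\Omega$, then $k_d(x,z)$ is comparable to $d^{-N}e^{-|x-z|/d}$.

**Lemma 3.** *Let $0<d\le\lambda_0$, and let $F,G\in L^2(\Omega)$ be nonnegative.*

(i) *$d|\nabla M_dF|+d^2|D^2M_dF|\le cM_dF$ in $\mathbb R^N$, where $c$ depends only on $N$.*

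(ii) *$\|M_dF\|\le c\|F\|$. If $F\in H^1(\Omega)$, then $\|\nabla M_dF\|+d\|D^2M_dF\|\le c\|F\|_{H^1(\Omega)}$.*

(iii) *$(G,M_dF)\le c\,(M_\lambda G,M_\lambda F)$ if $2d\le\lambda\le\lambda_0$.*

(iv) *$(M_dg_+,M_dg_-)\le cd^2\|g\|^2_{H^1(\Omega)}$ for all $g\in H^1(\Omega)$.*

*Proof.* We may assume $F\ne0$, so that $m=M_dF$ is smooth and positive. Write $\|\cdot\|_x$ for the $L^2$-norm with respect to the probability measure $k_d(x,z)\,dz$. For $j=1,2$ we have $|D_x^jk_d|\le cd^{-j}k_d$ and $\int_\Omega D^j_xk_d\,dz=0$. Hence

$$
|D^j(m^2)(x)|=\Big|\int_\Omega D_x^jk_d(x,z)\big(F(z)^2-m(x)^2\big)dz\Big|\le cd^{-j}m(x)\|F-m(x)\|_x .
$$

As $\|F-m(x)\|_x\le2m(x)$, the chain rule gives

$$
d|\nabla m(x)|+d^2|D^2m(x)|\le c\|F-m(x)\|_x ,
$$

and (i) follows.

The first part of (ii) is Fubini's theorem. For the second, note that $\|F-m(x)\|_x\le2\|F-F(x)\|_x$. Extending $F$ to $H^1(\mathbb R^N)$, we find

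$$
\int_\Omega\|F-F(x)\|_x^2\,dx\le cd^{-N}\iint e^{-|x-z|/d}|F(z)-F(x)|^2\,dz\,dx\le cd^2\|F\|^2_{H^1(\Omega)}.
$$

For (iii), we use $\int_\Omega k_\lambda(x,z)\,dx\ge1/c$ and the Cauchy–Schwarz inequality to get $(G,m)\le c(M_\lambda G,M_\lambda m)$. Since $2d\le\lambda$, we have $\int_\Omega k_\lambda(x,z)k_d(z,z')\,dz\le ck_\lambda(x,z')$. Thus $M_\lambda m\le cM_\lambda F$.

For (iv), extend $g$ to $H^1(\mathbb R^N)$. We have $g_+(z)g_-(z')\le|g(z)-g(z')|^2$. On a ball $B$ of radius $r$, the Sobolev–Poincaré inequality in $L^4(B)$ therefore gives

$$
\|g_+\|_B\|g_-\|_B\le\Big(\int_B\int_B|g(z)-g(z')|^4\,dz\,dz'\Big)^{1/2}\le cr^2\|\nabla g\|_B^2 .
$$

Moreover, $M_dg_\pm(x)\le cd^{-N/2}\sum_{n\ge1}e^{-n/2}\|g_\pm\|_{B_{nd}(x)}$. Multiply these two series and pass to the larger ball in each term. This gives

$$
M_dg_+(x)\,M_dg_-(x)\le cd^{2-N}\sum_{n\ge1}n^2e^{-n/2}\|\nabla g\|^2_{B_{nd}(x)}.
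$$

Integration over $x$ yields (iv). ∎

## 5. Convergence analysis for pure state constraints

**Assumption 3.** *The boundary is of class $C^{2,1}$ or $\Omega$ is a box. Moreover, $y_d\in H^1(\Omega)$, and $y_b$ is regular.*

This assumption is in force throughout the section. Both (P) and $(\mathrm P_h)$ are uniquely solvable, since sufficiently negative constant controls are feasible. The solutions are positively homogeneous in $(y_d,y_b)$. In the lemmas we may therefore normalize

$$
\|y_d\|_{H^1(\Omega)}+\|y_b\|_{W^{2,\infty}(\Omega)}\le1 .
$$

We set

$$
\ell=\alpha^{1/4},\qquad g=y_b-y_d,\qquad y_0=\min\{y_d,y_b\}=y_b-g_+ .
$$

Since $y_d=y_0+g_-$, the tracking term $\frac12\|v-y_d\|^2$ differs only by a constant from

$$
j(v)=\tfrac12\|v-y_0\|^2+(g_-,y_b-v).
$$

Both terms of $j(v)$ are nonnegative if $v\le y_b$. The optimal state satisfies

$$
\alpha(\bar u,A(v-\bar y))+(\bar y-y_d,v-\bar y)\ge0\qquad\text{for all }v\in W\text{ with }v\le y_b.\tag{17}
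$$

For fixed $\alpha$, regularity of the following type goes back to Frehse (1971), see also Casas, Mateos and Vexler (2014). To track $\alpha$, we test (17) with an order-preserving regularization, in the spirit of Brézis and Stampacchia (1968).

**Lemma 4.** *We have $\bar u\in H^1(\Omega)$ and*

$$
\|\bar y\|_{H^1(\Omega)}+\ell\|\bar y\|_{H^2(\Omega)}+\ell^2\|\bar y\|_{H^3(\Omega)}\le c,\tag{18}
$$

$$
j(\bar y)+\tfrac\alpha2\|\bar u\|^2\le c\ell^2.\tag{19}
$$

*The functional $\mu(v):=-\alpha a(\bar u,v)-(\bar y-y_d,v)$ satisfies*

$$
\mu(v-\bar y)\le0\qquad\text{for all }v\in H^1(\Omega)\text{ with }v\le y_b.\tag{20}
$$

*In particular, $\mu(v)\ge0$ if $v\ge0$.*

*Proof.* Comparison with the feasible state $y_b$ gives $\|\bar y\|+\sqrt\alpha\|\bar u\|\le c$. Let $\beta=\|\Delta y_b\|_\infty$. By (5), the function $v=H_t\bar y-t\beta$ satisfies $v\le H_ty_b-t\beta\le y_b$. Inserting it in (17) yields

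$$
\frac\alpha t(\bar u,\bar u-H_t\bar u)+\frac1t(\bar y-y_d,\bar y-H_t\bar y)\le-\beta(\alpha\bar u+\bar y-y_d,1)\le c .
$$

Let $t\to0$. By the spectral theorem, $\bar u\in H^1(\Omega)$ and

$$
\alpha\|\nabla\bar u\|^2+(\nabla(\bar y-y_d),\nabla\bar y)\le c.
$$

Hence $\|\bar y\|_{H^1(\Omega)}+\ell^2\|\bar u\|_{H^1(\Omega)}\le c$, and $\|\bar u\|^2=a(\bar y,\bar u)\le c\ell^{-2}$. Theorem 1 now gives (18).

For (19), we compare with the feasible state $v=y_b-H_{\ell^2}g_+$. By (6), we have $\|v-y_0\|\le c\ell$ and $\|Av\|\le c/\ell$, as well as

$$
(g_-,y_b-v)=(g_-,H_{\ell^2}g_+-g_+)\le c\ell^2 .
$$

Finally, (20) coincides with (17) for $v\in W$. A general $v$ is the $H^1$-limit, as $t\to0$, of the feasible states $y_b-H_t(y_b-v)$. ∎

By (18), the second derivatives of $\bar y$ may be of size $1/\ell$. The next lemma confines this growth to the vicinity of the set where $y_d<y_b$.

**Lemma 5.** *There is a $K_0$, depending only on $\Omega$, such that for $\lambda\ge K_0\ell$*

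$$
M_\lambda|D^2\bar y|\le c\,(1+\ell^{-2}M_\lambda g_+)\qquad\text{in }\bar\Omega.
$$

*Proof.* We use an exponentially weighted energy estimate, with a weight that respects the boundary condition. The nearest-point projection $\pi$ onto $\Gamma$ is of class $C^{1,1}$ in a collar of some width $r_0\le1$. Let $\eta:[0,\infty)\to[0,1]$ be smooth, equal to one near zero and equal to zero on $[1/2,\infty)$. Define

$$
\Theta(z)=z+\eta\Big(\frac{\operatorname{dist}(z,\Gamma)}{r_0\ell}\Big)(\pi(z)-z).
$$

On a box, we apply the one-dimensional version of this map in each coordinate. Then $|\Theta(z)-z|\le c\ell$, $|D\Theta|\le c$, $|D^2\Theta|\le c/\ell$, and $\partial_n\Theta=0$ on $\Gamma$.

Fix $x\in\bar\Omega$ and put $\sigma(z)=\omega((x-\Theta(z))/\lambda)^{1/2}$. Then $\sigma^2$ is comparable to $\omega((x-\cdot)/\lambda)$, and

$$
0<\sigma\le1,\qquad\partial_n\sigma=0,\qquad\ell|\nabla\sigma|+\ell^2|D^2\sigma|\le cK_0^{-1}\sigma .
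$$

Let $w=y_b-\bar y\ge0$. Both functions $\bar y\pm\sigma^2w$ are admissible in (17). Thus

$$
\alpha(Aw-Ay_b,A(\sigma^2w))+(w-g,\sigma^2w)=0 .
$$

Set $v=\sigma w\in W$ and $X^2=\ell^4\|Av\|^2+\|v\|^2$. Then $\ell^2\|\nabla v\|^2\le\ell^2\|Av\|\|v\|\le X^2$. The product rule gives

$$
\sigma Aw=Av+r_1,\qquad\sigma^{-1}A(\sigma v)=Av+r_2,\qquad\ell^2\|r_i\|\le cK_0^{-1}X .
$$

Because $w\ge0$, we also have $(g,\sigma^2w)\le\|\sigma g_+\|X$. It follows that

$$
(1-cK_0^{-1})X^2\le c\big(\ell^2\|\sigma Ay_b\|+\|\sigma g_+\|\big)X .
$$

Theorem 1(i) and the product rule show that $\ell^2\|\sigma D^2w\|\le cX$. For large $K_0$ we conclude that $\|\sigma D^2\bar y\|\le c\|\sigma\|+c\ell^{-2}\|\sigma g_+\|$. Division by $\|\sigma\|$ gives the claim. ∎

We can now construct the majorant on which the error estimate rests.

**Lemma 6.** *Let $\ell\ge h$ and $L=1+\log(\ell/h)$, and let $\rho$ be the function of Lemma 2 for $y=\bar y$. There is a $\psi_h\in V_h$ with $\psi_h\ge|\rho|$ in $\bar\Omega$ and*

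$$
\ell\|\psi_h\|+\ell^2\|\psi_h\|_{H^1(\Omega)}+(g_-,\psi_h)\le ch^2L,\tag{21}
$$

$$
|a(\psi_h,v_h)|\le ch\ell^{-2}\|v_h\|\qquad\text{for all }v_h\in V_h.\tag{22}
$$

*Proof.* Let $F=|D^2\bar y|$. By (18), we have $\|F\|\le c/\ell$ and $\|F\|_{H^1(\Omega)}\le c/\ell^2$. Define

$$
\psi=\gamma h^2\sum_{d\in\mathcal D,\ d\le\ell}M_{Kd}F,\qquad\psi_h=I_h\psi .
$$

Lemma 3(i) shows that $\psi$ varies by a bounded factor on each element and that $|D^2\psi|\le c(Kh)^{-2}\psi$. So (2) gives $|\psi-\psi_h|\le cK^{-2}\psi$. We fix $K\ge K_0$ so large that $\psi/2\le\psi_h\le2\psi$. By (16), we can then fix $\gamma$ so that $\psi_h\ge|\rho|$. From now on, Lemma 3 is used with $\lambda_0=2K$.

The sum has at most $cL$ terms. Lemma 3(ii) and the trace inequality $\|v\|_\Gamma^2\le c\|v\|\|v\|_{H^1(\Omega)}$ give

$$
\ell\|\psi\|+\ell^2\|\psi\|_{H^1(\Omega)}\le ch^2L,
$$

$$
\|\psi\|_{H^2(\Omega)}+h^{-1/2}\|\nabla\psi\|_\Gamma\le c\,\frac{h^2}{\ell^2}\sum_{d\in\mathcal D}\Big(\frac1d+\frac1{\sqrt{hd}}\Big)\le c\,\frac h{\ell^2}.
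$$

With (2), this bounds the first two terms in (21). Next, Green's formula gives

$$
a(\psi_h,v_h)=a(\psi_h-\psi,v_h)+(\psi-\Delta\psi,v_h)+\int_\Gamma v_h\,\partial_n\psi\,ds .
$$

Estimates (2), (7) and $\|v_h\|_\Gamma\le ch^{-1/2}\|v_h\|$ then yield (22).

For the last term in (21), take $\lambda=2K\ell$. Lemma 3(iii), Lemma 5 and Lemma 3(iv) give, in this order,

$$
(g_-,\psi_h)\le ch^2L\,(M_\lambda g_-,M_\lambda F)\le ch^2L\big(\|g_-\|+\ell^{-2}(M_\lambda g_-,M_\lambda g_+)\big)\le ch^2L .\qquad∎
$$

**Theorem 3.** *Let Assumptions 1–3 hold. There are $C$ and $h_0$, depending only on $\Omega$ and the constants in Assumption 2, such that the solutions of* (P) *and* $(\mathrm P_h)$ *satisfy*

$$
\|\bar y-\bar y_h\|+\sqrt\alpha\,\|\bar u-\bar u_h\|\le Ch\Big(1+\Big(\log\frac{\alpha^{1/4}}h\Big)_+\Big)^{1/2}\big(\|y_d\|_{H^1(\Omega)}+\|y_b\|_{W^{2,\infty}(\Omega)}\big)
$$

*for all $0<\alpha\le1$ and $h\le h_0$.*

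*Proof.* We keep the normalization of the data.

*Case $\ell\ge h$.* Set $\mu_h(v_h)=-\alpha a(\bar u_h,v_h)-(\bar y_h-y_d,v_h)$. Since $S_h$ maps $V_h$ bijectively onto itself, the optimality condition for $(\mathrm P_h)$ reads

$$
\mu_h(v_h-\bar y_h)\le0\qquad\text{for all }v_h\in V_h\text{ with }v_h\le y_b .
$$

Take $\rho$ and $\psi_h$ from Lemma 6, and define

$$
e=\bar y_h-\bar y,\qquad\xi=e+\rho\in V_h,\qquad\zeta=\bar u_h-R_h\bar u\in V_h .
$$

The function $v_h=\bar y-\rho-\psi_h$ belongs to $V_h$ and satisfies $v_h\le\bar y\le y_b$. Hence $-\mu_h(\xi)\le\mu_h(\psi_h)$. On the other hand, (20) and the positivity of $\mu$ give $\mu(\xi)\le\mu(\rho)\le\mu(\psi_h)$. Adding these inequalities, we obtain

$$
(\mu-\mu_h)(\xi+\psi_h)\le2\mu(\psi_h).
$$

On $V_h$ we have $\mu-\mu_h=\alpha a(\zeta,\cdot)+(e,\cdot)$, and the state equations give $a(\zeta,e)=(\zeta,\bar u_h-\bar u)$. With $E$ from (1), the last inequality thus becomes

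$$
E^2\le2\mu(\psi_h)-\alpha(\bar u-R_h\bar u,\bar u_h-\bar u)-\alpha a(\rho+\psi_h,\zeta)-(e,\rho+\psi_h).\tag{23}
$$

We bound the four terms on the right. By (18), (19) and (21),

$$
\mu(\psi_h)=-\alpha a(\bar u,\psi_h)+(y_0-\bar y,\psi_h)+(g_-,\psi_h)\le ch^2L .
$$

By (8) and (18), $\sqrt\alpha\|\bar u-R_h\bar u\|\le ch$. So the second term is at most $chE$, and $\sqrt\alpha\|\zeta\|\le E+ch$. By (15), (18) and (22), the third term is at most

$$
c\alpha h\ell^{-2}\|\zeta\|=ch\sqrt\alpha\,\|\zeta\|\le ch(E+h).
$$

Since $L\le\ell/h$, estimate (21) gives $\|\rho+\psi_h\|\le2\|\psi_h\|\le ch$. So the fourth term is at most $chE$. Altogether $E^2\le ch^2L+chE$, which implies $E\le ch\sqrt L$.

*Case $\ell<h$.* Let $y_1$ be the optimal state of (P) for the parameter $h^4$. Let $v_h=y_1-\rho-\psi_h$ be the feasible discrete state constructed above for that parameter, so that $L=1$. Then $0\le y_1-v_h\le2\psi_h$, and (19) and (21) give

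$$
\|v_h-y_1\|\le ch,\qquad j(v_h)\le ch^2 .
$$

Comparing $v_h$ with $R_hy_1$ and using (7), (8) and (18), we find $\|v_h\|_{H^1(\Omega)}\le c$. By (7), the control in $V_h$ that produces $v_h$ has $L^2$-norm at most $c/h$. Since $\alpha<h^4$, the optimality of $\bar u_h$ yields

$$
j(\bar y_h)+\tfrac\alpha2\|\bar u_h\|^2\le ch^2 .
$$

By (19), the same bound holds for $(\bar y,\bar u)$. Hence both states lie within $ch$ of $y_0$ in $L^2(\Omega)$, and $\sqrt\alpha(\|\bar u\|+\|\bar u_h\|)\le ch$. Therefore $E\le ch$. ∎

## 6. The problem with state and control constraints

Assumption 3 is no longer imposed. Instead we require a Slater point.

**Assumption 4.** *There are $\hat u\in U$ and $\tau>0$ with $y_a+\tau\le S\hat u\le y_b-\tau$ in $\bar\Omega$.*

Problem (Q) then has a solution. It is unique also for $\alpha=0$, because $S$ is injective. For $\alpha=0$ the discrete control need not be unique, and $\bar u_h$ stands for any minimizer.

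Let $\Pi_h$ be the $L^2$-projection onto $U_h$. We first show that the defect in Jensen's inequality for $\Pi_h$ is of second order, even for convex functions with kinks.

**Lemma 7.** *Let $\Phi:\mathbb R\to\mathbb R$ be convex with Lipschitz constant $b$. Then*

$$
\int_\Omega\big(\Phi(p)-\Phi(\Pi_hp)\big)dx\le cbh^2\|\Delta p\|_1\qquad\text{for all }p\in W,
$$

*where $c$ depends only on $\Omega$.*

*Proof.* Put $\gamma_T=\int_T(\Phi(p)-\Phi(\Pi_hp))\,dx\ge0$. If $l\le\Phi$ is affine, then $\int_Tl(p)\,dx\le\int_T\Phi(\Pi_hp)\,dx$. Hence

$$
\gamma_T\le\int_T(\Phi-l)(p)\,dx .
$$

Let $t=h^2$. For $x\in\Omega$, choose a supporting line $l_x$ of $\Phi$ at the point $(H_tp)(x)$. Since $\Phi-l_x\ge0$, the lower bound in (4) gives

$$
\big(H_t\Phi(p)-\Phi(H_tp)\big)(x)=\int_\Omega\kappa_t(x,z)(\Phi-l_x)(p(z))\,dz\ge c^{-1}h^{-N}\sum_{T\subset\bar B_{2h}(x)}\gamma_T .
$$

Each $T$ occurs in the sum for all $x$ in a set of measure at least $h^N/c$. We integrate over $x$ and use that $H_t$ preserves integrals. By (5),

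$$
\sum_T\gamma_T\le c\int_\Omega\big(\Phi(p)-\Phi(H_tp)\big)dx\le cb\|p-H_tp\|_1\le cbh^2\|\Delta p\|_1 .\qquad∎
$$

The dual form of this inequality is the key to the section. It requires no smoothness of the control.

**Lemma 8.** *Let $b=\max\{|u_a|,|u_b|\}$. For every $u\in U$ there is a $u^\sharp\in U_h\cap U$ with*

$$
\|u^\sharp\|\le\|u\|,\qquad\|S(u^\sharp-u)\|_\infty\le cbh^2 .
$$

*Proof.* Consider

$$
\mathcal L(v;\varphi,\beta)=(\varphi,S(v-u))+\tfrac\beta2\big(\|v\|^2-\|u\|^2\big),
$$

where $v\in U_h\cap U$, $\beta\ge0$, and $\varphi\in L^2(\Omega)$ with $\|\varphi\|_1\le1$.

Fix $(\varphi,\beta)$ and let $p=S\varphi$. As $S$ is a contraction in $L^1(\Omega)$, we have $\|\Delta p\|_1=\|p-\varphi\|_1\le2$. The function

$$
\Phi(s)=\max_{u_a\le r\le u_b}\big(-sr-\tfrac\beta2r^2\big)
$$

is convex with Lipschitz constant $b$, whatever the value of $\beta$. Minimizing element by element and applying Lemma 7, we get

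$$
\begin{aligned}
\min_v\mathcal L(v;\varphi,\beta)&=-\int_\Omega\Phi(\Pi_hp)\,dx-\int_\Omega\big(pu+\tfrac\beta2u^2\big)dx\\
&\le\int_\Omega\big(\Phi(p)-\Phi(\Pi_hp)\big)dx\le cbh^2 .
\end{aligned}
$$

The function $\mathcal L$ is continuous, convex in $v$ and affine in $(\varphi,\beta)$. Both variables range over convex sets, and $U_h\cap U$ is compact. By the minimax theorem of Sion (1958), the minimum over $v$ and the supremum over $(\varphi,\beta)$ may therefore be interchanged. So there is a single $u^\sharp$ with $\mathcal L(u^\sharp;\varphi,\beta)\le cbh^2$ for all $(\varphi,\beta)$.

Letting $\beta\to\infty$ proves the first assertion. Taking $\beta=0$ and the supremum over $\varphi$ proves the second. ∎

**Remark 1.** One cannot take $u^\sharp=\Pi_hu$. Indeed, let $p=S\varphi$ with a bounded nonconstant $\varphi$, and let $u=\operatorname{sign}(p-\Pi_hp)$. Then $(\varphi,S(u-\Pi_hu))=\|p-\Pi_hp\|_1\ge h/c$.

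We measure the violation of the state constraints by

$$
\nu(y)=\max\{\|(y-y_b)_+\|_\infty,\ \|(y_a-y)_+\|_\infty\},
$$

and put

$$
\delta_h=h^2+\sup_{u\in U}|\nu(Su)-\nu(S_hu)| .
$$

**Lemma 9.** *For every $\varepsilon>0$ we have $\delta_h\le c_\varepsilon h^{2-2\varepsilon}$. If $\Gamma$ is of class $C^\infty$ or $\Omega$ is a box, then $\delta_h\le ch^2|\log h|^2$. If $y_a$ and $y_b$ are regular, then $\delta_h\le ch^2|\log h|$.*

*Proof.* The function $\nu$ is Lipschitz continuous in the maximum norm. So the first two claims follow from (14), with a large fixed $q$ and with $q=|\log h|$, respectively.

For the third claim we use the quadratic growth argument known from the obstacle problem (see Caffarelli, 1998). By symmetry, it suffices to treat the upper bound. Let $u\in U$ and put

$$
y=Su,\qquad s=\|(y-y_b)_+\|_\infty,\qquad w=y_b+s-y .
$$

Then $0\le w\in W$ and $\|w\|_\infty+\|\Delta w\|_\infty\le c$.

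If $|x-x'|\le2d$, then (4) gives $\kappa_{d^2}(x',\cdot)\le c\,\kappa_{Cd^2}(x,\cdot)$ for a suitable $C$. With (5), we obtain

$$
w(x')\le(H_{d^2}w)(x')+cd^2\le c(H_{Cd^2}w)(x)+cd^2\le c\,(w(x)+d^2).
$$

Fix $x$, and set $r^2=w(x)+h^2$ and $m_d=d^{-N/2}\|D^2y\|_{\Omega_d(x)}$. Applying (3) to $w$, we find $m_d\le c$ for $d\ge r$. Consequently, $m_d\le(r/d)^{N/2}m_r\le c(r/d)^{N/2}$ for $d\le r$. For $d\ge1$ we also have $m_d\le cd^{-N/2}$. Now (13) and Young's inequality, which applies because $N<4$, give

$$
|(Su-S_hu)(x)|\le ch^2|\log h|+ch^{2-N/2}r^{N/2}\le ch^2|\log h|+w(x).
$$

It follows that $S_hu-y_b\le s+ch^2|\log h|$ everywhere. If $s>0$, then $w$ vanishes at some point, and there $S_hu-y_b\ge s-ch^2|\log h|$. Hence $\|(S_hu-y_b)_+\|_\infty$ differs from $s$ by at most $ch^2|\log h|$. ∎

The rest of the argument is the two-way feasibility technique of Falk (1973) and Meyer (2008), with Lemma 8 in place of the $L^2$-projection.

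**Theorem 4.** *Let Assumptions 1, 2 and 4 hold. There is an $h_0>0$ such that $(\mathrm Q_h)$ is solvable for all $h\le h_0$ and $\alpha\in[0,1]$. Each of its solutions satisfies*

$$
\|\bar y-\bar y_h\|+\sqrt\alpha\,\|\bar u-\bar u_h\|+|f(\bar u)-f_h(\bar u_h)|^{1/2}\le
\begin{cases}
C_\varepsilon h^{1-\varepsilon}&\text{for every }\varepsilon>0,\\
Ch|\log h|&\text{if }\Gamma\in C^\infty\text{ or }\Omega\text{ is a box},\\
Ch|\log h|^{1/2}&\text{if }y_a,y_b\text{ are regular}.
\end{cases}
$$

*The numbers $h_0$, $C$ and $C_\varepsilon$ are independent of $\alpha$.*

*Proof.* Let $\bar u^\sharp$ and $\hat u^\sharp$ be given by Lemma 8. By that lemma and (14), we can choose $h_0$ so that $\|S_h\hat u^\sharp-S\hat u\|_\infty\le\tau/2$. Thus $\hat u^\sharp$ satisfies the discrete state constraints with margin $\tau/2$, and $(\mathrm Q_h)$ is solvable.

Lemma 8 and the definition of $\delta_h$ give

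$$
\nu(S\bar u_h)\le\delta_h,\qquad\nu(S_h\bar u^\sharp)\le c_1\delta_h
$$

with some $c_1\ge1$. Let $\theta=2c_1\delta_h/\tau$, which is at most one if $h_0$ is small. Then

$$
v_1=(1-\theta)\bar u_h+\theta\hat u\qquad\text{and}\qquad v_2=(1-\theta)\bar u^\sharp+\theta\hat u^\sharp
$$

are feasible for (Q) and $(\mathrm Q_h)$, respectively. For instance,

$$
S_hv_2\le(1-\theta)(y_b+c_1\delta_h)+\theta(y_b-\tau/2)\le y_b ,
$$

and the other state constraints are checked in the same way.

On $U$, both objectives are Lipschitz continuous, and $|f-f_h|\le ch^2$ by (8). These bounds are uniform in $\alpha\in[0,1]$. The two properties in Lemma 8 imply $f(\bar u^\sharp)\le f(\bar u)+ch^2$. Hence

$$
f_h(\bar u_h)\le f_h(v_2)\le f(\bar u)+c\delta_h,\qquad f(\bar u)\le f(v_1)\le f_h(\bar u_h)+c\delta_h .
$$

In particular, $|f(\bar u)-f_h(\bar u_h)|\le c\delta_h$. Since $f$ is quadratic and $f'(\bar u)(v_1-\bar u)\ge0$, we also have

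$$
\tfrac12\|S(v_1-\bar u)\|^2+\tfrac\alpha2\|v_1-\bar u\|^2\le f(v_1)-f(\bar u)\le c\delta_h .
$$

Finally, $\|v_1-\bar u_h\|+\|Sv_1-\bar y_h\|\le c\delta_h$. Thus $E^2\le c\delta_h$, and Lemma 9 completes the proof. ∎

## 7. Discussion of the estimates

### 7.1. Other norms and rougher desired states

**Corollary 2.** *Under the assumptions of Theorem 3 or Theorem 4, and for $\alpha>0$,*

$$
\|\bar y-\bar y_h\|_{H^1(\Omega)}\le C\alpha^{-1/4}(E+h).
$$

*Proof.* In both cases $\|\bar y\|_{H^1(\Omega)}\le c$ and $\|\bar u\|\le c\alpha^{-1/4}$. So (8) gives $\|\bar y-R_h\bar y\|_{H^1(\Omega)}\le ch\alpha^{-1/4}$. For $z_h=R_h\bar y-\bar y_h$ we have

$$
a(z_h,z_h)=(\bar u-\bar u_h,z_h)\le\alpha^{-1/2}E\,(E+ch).\qquad∎
$$

**Corollary 3.** *If in Theorem 3 we only assume $y_d\in H^s(\Omega)$ with $0<s<1$, then $E\le C(h|\log h|^{1/2})^s$ uniformly in $\alpha\in(0,1]$.*

*Proof.* Let $t=h|\log h|^{1/2}$. Choose $z\in H^1(\Omega)$ with $\|y_d-z\|+t\|z\|_{H^1(\Omega)}\le ct^s$. By the variational inequalities, replacing $y_d$ by $z$ moves the continuous and the discrete solution by at most $\|y_d-z\|$ in the norm of (1). Now apply Theorem 3 with desired state $z$. ∎

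### 7.2. Interpolated bounds

Regular bounds differ from their interpolants by at most $ch^2$. Both theorems therefore remain true if such bounds are replaced by $I_hy_a$ and $I_hy_b$ in the discrete problems.

In the proof of Theorem 4, this changes all violations by $O(h^2)$. In the proof of Theorem 3, one replaces $\psi_h$ by $\psi_h+ch^2$, which still satisfies (21) and (22), and uses (20) with $v=\bar y_h-ch^2$. On a box with straight elements, the resulting constraints are the usual nodal ones.

### 7.3. Optimality

The following example shows that, in the control estimate of Theorem 4, neither the first power of $h$ nor the accompanying power of $\alpha$ can be improved.

**Proposition 1.** *Let $\Omega=(0,1)^N$, $u_b=-u_a=1$, $y_b=-y_a=2$ and $y_d=\gamma(1+\pi^2)\cos(\pi x_1)$, with $\gamma$ sufficiently large. Then there is a $c_0>0$ such that*

$$
\sqrt\alpha\,\|\bar u-\bar u_h\|\ge c_0h\qquad\text{whenever }0<\alpha\le1\text{ and }h\le c_0\alpha .
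$$

*Proof.* The state constraints of (Q) are inactive, since $|Su|\le1$ on $U$. So $\bar u$ is the pointwise projection of $-p/\alpha$ onto $[-1,1]$, where $p=S\bar y-\gamma\cos(\pi x_1)$.

Averaging over $x_2,\dots,x_N$ does not increase $f$, and the problem is invariant under odd reflection about $x_1=1/2$. By uniqueness, $p$ depends only on $x_1$ and vanishes at $x_1=1/2$. Moreover, $\|\nabla S\bar y\|_\infty$ is bounded independently of $\gamma$ and $\alpha$. For a fixed large $\gamma$ we thus have $1\le\partial_1p\le c$ for $1/4\le x_1\le3/4$.

It follows that $\partial_1\bar u\le-1/\alpha$ in a strip of width $\alpha/c$. If $h\le c_0\alpha$ with $c_0$ small, this strip contains at least $\alpha h^{-N}/c$ elements. On each of them, the squared $L^2$-distance of $\bar u$ from the constants is at least $h^{N+2}\alpha^{-2}/c$. Summation gives $\|\bar u-\bar u_h\|^2\ge h^2/(c\alpha)$. ∎

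For (P), take $y_b=0$ and $y_d\le0$ in $H^1(\Omega)$. Then $\bar y\to y_d$ as $\alpha\to0$, by (19). Any bound that is uniform in $\alpha$ must therefore dominate the $L^2$-distance of $y_d$ from $V_h$. So no order above one is possible under Assumption 3.

We do not claim that the logarithmic factors are necessary, nor that order one is optimal for the state error of (Q) taken by itself.
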